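# Tight Bounds for ReOpt: Minimal and Almost Minimal Matchings in the Static Relocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** To rebalance a carsharing system, drivers move cars from overfull to underfull stations in convoys of at most $L$ cars. The algorithm ReOpt of Bsaybes et al. fixes the destinations of the cars by a minimal matching, routes the resulting requests, and then rematches some of them. We determine how far its guarantees can be improved in general (quasi) metric spaces, assuming $L\ge2$, a nonbinding time horizon and optimally routed requests.

For symmetric distances and fixed reoptimization parameters, the exact factors are $L$ with backhaul and $2L$ without, in place of $L+1$ and $2(L+1)$. For one depot and symmetric distances, admitting $(1+\varepsilon)$-approximate matchings, $0<\varepsilon\le1$, makes the worst-case loss $\Theta(\min\{L,1/\varepsilon\})$. For one depot and asymmetric distances, the loss remains $L+1$ for every $\varepsilon$, and it survives any number of reoptimization steps of bounded size. With one depot and $n$ cars, the largest loss of a minimal matching over all $L$ is $\Theta(\sqrt n)$ in the asymmetric case, and $n^{1/3}$ up to a factor $O(\log^{1/3}n)$ in the symmetric case.

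## 1 Introduction

One-way carsharing lets customers leave a car at a station other than the one where they took it, so some stations fill up while others run empty. In the *Static Relocation Problem*, drivers restore a prescribed distribution by moving cars in convoys of at most $L$ cars. The total tour length is to be minimized.

Bsaybes, Krumke, Quilliot, Wagler and Wegener [2] proposed the algorithm ReOpt, which chooses the destinations of the cars before it builds any tour. Their factor is $L+1$ if drivers return to their own depots, and $2(L+1)$ for symmetric distances if they need not. The same strategy is studied by Quilliot and Sarbinowski [11]. As we recall that paper, which we have not rechecked, it calls the ratio $L+1$ best possible and gives a directed example. We therefore claim no novelty for the bare value $L+1$.

For one vehicle and symmetric distances, the problem is known as the $k$-delivery TSP. Algorithms that do not fix the matching in advance achieve constant factors [1,3,4], recently $3.25$ [9]. Once the matching is fixed, one obtains a Dial-a-Ride Problem, where convoys can be hard to exploit: Charikar and Raghavachari [5] gave a polynomial gap between preemptive and non-preemptive tours, see also [8]. We borrow from this line of work the idea of placing requests on a locally sparse graph. Here the requests must also form the minimal matching, and we need exact constants.

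In this paper, we ask how much is lost by insisting on a minimal or almost minimal matching. The matching weight bounds the distance covered by the cars from below, so this is also a question about the conflict between driver distance and car distance. Its answer resembles the trade-off between minimum spanning trees and shortest-path trees [10].

Section 2 fixes the model. In Section 3, we determine the exact factors of ReOpt for fixed reoptimization parameters (Theorem 1). We also construct asymmetric instances on which its reoptimization step never changes the matching (Theorem 2).

In Section 4, we show for one depot that a slack of $1+\varepsilon$ in the matching, $0<\varepsilon\le 1$, gives a loss of $\Theta(\min\{L,1/\varepsilon\})$ for symmetric distances. For asymmetric distances no slack helps (Theorem 4). Section 5 bounds the loss for one depot in terms of the number of cars, and Section 6 summarizes the results. Throughout, $L\ge2$, the time horizon is nonbinding, and upper bounds for ReOpt refer to optimal routing.

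## 2 Problem description and model

Let $(V,d)$ be a metric space (the *symmetric* case) or a quasi metric space (the *asymmetric* case). The overfull stations hold a set $P$ of $n$ surplus *cars*, and the underfull stations a set $U$ of $n$ *places* to be filled. We treat each car and each place as a separate point.

Every driver starts empty at a given depot and ends empty at the same depot (*with backhaul*) or at any depot (*without backhaul*). Drivers may stay idle. A convoy holds at most $L$ cars, and a loaded car stays in its convoy until it is dropped at a place. A *schedule* consists of one tour per driver and fills all places.

**Problem (Static Relocation Problem).** Find a schedule of minimal total tour length. This length is denoted by $\mathrm{OPT}$.

Every schedule *serves* a *matching*, that is, a bijection $\mu:P\to U$. The pairs $(p,\mu(p))$ are its *requests*. We write
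$$w(\mu)=\sum_{p\in P}d(p,\mu(p)),\qquad w^*=\min_\mu w(\mu),$$
and $\ell(\mu)$ for the length of a shortest schedule serving $\mu$. Thus $\mathrm{OPT}=\min_\mu\ell(\mu)$. The *car distance* of a schedule is the total distance covered by the cars. It is at least $w(\mu)$.

ReOpt has parameters $N$ and $\Delta$ and works as follows.

1. Compute a matching $\mu^*$ of weight $w^*$.
2. Route its requests by tours with backhaul.
3. Repeat $\Delta$ times: withdraw $N$ requests, rematch their cars and places by a minimal matching, and route again. Here the weight of a pair is the least cost of inserting it alone into the remaining schedule.

The best schedule found is returned. The analysis in [2] bounds the length of a *shortest* schedule for $\mu^*$, although the implementation there uses an insertion heuristic. We likewise assume optimal routing. Our lower bounds on $\ell(\mu)$ hold for every routing heuristic as well.

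In all our examples, $\mu^*$ is unique and each request arises from a station with a single surplus car. We put
$$\alpha(\mu)=|\{p\in P:\mu(p)=\mu^*(p)\}|.$$
Every matching that ReOpt considers in these examples satisfies
$$\alpha(\mu)\ge n-N\Delta. \tag{1}$$
The distances are shortest-path distances in a network, and we regard tours as walks in that network.

## 3 Approximation factors

**Theorem 1.** Fix $L\ge2$, $N$ and $\Delta$. For ReOpt with optimal routing, the supremum of the ratio between its output and $\mathrm{OPT}$ is

1. $L+1$ for the asymmetric problem with backhaul, with one or several depots;
2. $L$ for the symmetric problem with backhaul, with one or several depots;
3. $2L$ for the symmetric problem with multiple depots and without backhaul. This becomes $2L-1$ if the routing may use tours without backhaul.

We first prove the upper bounds, then give the examples with one depot, and finally turn to multiple depots.

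### 3.1 Upper bounds

Part (a) of the following lemma is due to [2]. The inequality $2w^*\le L\cdot\mathrm{OPT}$ is also known, see [9]. We include both because one argument yields all parts.

**Lemma 1.** Let $\mu^*$ be any minimal matching.

- (a) With backhaul, $\ell(\mu^*)\le(L+1)\,\mathrm{OPT}$.
- (b) In the symmetric case with backhaul, $\ell(\mu^*)\le L\cdot\mathrm{OPT}$ and $2w^*\le L\cdot\mathrm{OPT}$.
- (c) In the symmetric case without backhaul, $\ell(\mu^*)\le(2L-1)\,\mathrm{OPT}$. Moreover, some schedule with backhaul serves $\mu^*$ with length at most $2L\cdot\mathrm{OPT}$.

In each case, a schedule with car distance $w^*$ attains the bound.

*Proof.* View each tour of an optimal schedule as a directed path from a start node, through cars and places, to an end node. With backhaul, identify the start and end nodes. Each move $a$ has a length $d(a)$ and a load $t(a)\in\{0,\dots,L\}$, and $\mathrm{OPT}=\sum_a d(a)$.

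We have
$$w^*\le\sum_a|t(a)-c|\,d(a) \tag{2}$$
for $c=0$, and for every integer $c$ in the symmetric case with backhaul. To see this, send $t(a)-c$ units along each move, backwards if this number is negative. This is an integral flow with unit supply at every car and unit demand at every place. Its path decomposition and the triangle inequality give (2).

For an integer $c\ge0$, let $H_c$ be the multigraph consisting of the request arcs $(p,\mu^*(p))$ and, for each move $a$:

- $c-t(a)$ copies of $a$, if $t(a)<c$;
- $t(a)-c$ reversed copies of $a$, if $t(a)>c$;
- one copy in each direction, if $t(a)=c$.

The load rises by one at a car and falls by one at a place, so $H_c$ is balanced at these nodes. It is balanced everywhere if the tours have backhaul or if $c=0$.

In that case every component has an Euler circuit and contains a start node. The driver of that node follows the circuit, carrying one car on each request arc and none elsewhere. This gives a schedule with backhaul that serves $\mu^*$ and has car distance $w^*$.

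(a) Take $c=L+1$, so that no arc is reversed. By (2) with $c=0$, the length is at most $\sum_a\big(t(a)+L+1-t(a)\big)d(a)$.

(b) By (2), the length of $H_c$ is at most
$$\sum_a\big(2|t(a)-c|+2\cdot\mathbf 1_{t(a)=c}\big)\,d(a).$$
Average over $c=\lfloor L/2\rfloor$ and $c=\lceil L/2\rceil$. The mean of $|t(a)-c|$ is $|t(a)-L/2|\le L/2$, which already gives $2w^*\le L\cdot\mathrm{OPT}$. The mean coefficient of $d(a)$ is $2$ if $t(a)$ is one of the chosen values of $c$, and $2|t(a)-L/2|$ otherwise. Both are at most $L$.

(c) For $c=0$, the coefficient of $d(a)$ is $2t(a)+2\cdot\mathbf 1_{t(a)=0}\le2L$.

For $c=1$, add a hub with an arc to every start node and an arc from every end node. The graph becomes connected and balanced. Cutting an Euler circuit at the hub gives each driver a trail from the driver's own start node to some end node. By (2) with $c=0$, the coefficient of $d(a)$ is at most
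$$t(a)+|t(a)-1|+2\cdot\mathbf 1_{t(a)=1}\le\max\{3,2L-1\}=2L-1. \qquad\square$$

### 3.2 Single depot: the asymmetric case

**Theorem 2.** Let $L\ge2$, $s\ge1$, $\varepsilon\ge0$ and $0<\delta<1$. There is an asymmetric instance with one depot, one driver and $n=2(L+1)s$ cars with the following properties.

- (i) The only matching of weight at most $(1+\varepsilon)w^*$ is $\mu^*$.
- (ii) Every matching $\mu$ satisfies
$$\frac{\ell(\mu)}{\mathrm{OPT}}\ge(1-\delta)\,\frac{(L+1)\,\alpha(\mu)}{n+2L(L+1)}.$$
- (iii) If $s>L(2L+1)$, then $\ell(\mu^*)\ge(1-\delta)(L+1)\,\mathrm{OPT}$. If also $N<s$, then ReOpt with optimal routing never changes $\mu^*$, whatever $\Delta$ is and whichever requests it withdraws.

*Proof.* The network has junctions $j_0,\dots,j_s$, and $j_0$ is the depot. Stage $i$ lies between $j_{i-1}$ and $j_i$. It contains cars $p_{x,h}$ and places $u_{x,h}$, for the two *lanes* $x\in\{0,1\}$ and $h=0,\dots,L$. Fix an integer $A>(1+\varepsilon)n$. The stage has the following arcs:

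- *request arcs* of length $1$, namely $p_{x,0}\to u_{x,0}$, and $p_{x,h}\to u_{1-x,h}$ for $h\ge1$;
- *lane arcs* of length $A$, which form the two paths
$$p_{x,1}\to\dots\to p_{x,L}\to u_{x,0}\to p_{x,0}\to u_{x,1}\to\dots\to u_{x,L};$$
- *access arcs* of length $A$, from $j_{i-1}$ to every car and from every place to $j_i$;
- a *bypass* $j_{i-1}\to j_i$ of length $2A$.

Finally, there is a *return arc* $j_s\to j_0$ of length $B\ge A$.

The request arcs define a matching $\mu^*$ of weight $n$. Every other pair of a car and a place has distance at least $A$. This proves (i).

The return arc divides a tour into *rounds*, and each round makes one *pass* through each stage. Two rounds suffice to solve the instance, one for each lane. In a lane, the driver loads $L$ cars, drops one, loads one, and drops $L$. Hence $\mathrm{OPT}\le2B+2s(2L+3)A$. We choose $B$ so large that this is at most $2B/(1-\delta)$. A tour with $r$ rounds then has length at least
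$$rB\ge(1-\delta)\,\frac r2\,\mathrm{OPT}. \tag{3}$$

*Claim 2.1. A tour with $r$ rounds that serves $\mu$ satisfies $\alpha(\mu)\le r(s+L)$.*

*Proof.* A pass visits both ends of at most one request arc. Indeed, suppose it changes lanes by $p_{x,h}\to u_{1-x,h}$. Before this arc it visits only cars $p_{x,h'}$ with $1\le h'\le h$, and afterwards only places $u_{1-x,h''}$ with $h''\ge h$. If instead it stays in lane $x$, the only candidate is $p_{x,0}\to u_{x,0}$.

So each round both loads and drops at most $s$ of the cars counted by $\alpha(\mu)$. Every other such car rides over the return arc, which is possible for at most $L$ cars per round. ◇

Since $2(s+L)=\big(n+2L(L+1)\big)/(L+1)$, Claim 2.1 and (3) give (ii).

Now let $s>L(2L+1)$. Then $(2L+1)(s+L)<n$, so serving $\mu^*$ takes at least $2L+2$ rounds. With (3), this gives the first part of (iii).

For the second part, put $\Lambda=B+2As$. Call a pass *direct* if it consists of one request arc and two access arcs. A tour *meets* a request arc if it visits one of its ends.

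*Claim 2.2. A tour with at least $2L+2$ rounds that meets $k$ request arcs has length at least $(2L+2)\Lambda+k$. Equality requires exactly $2L+2$ rounds, exactly $k$ direct passes, and bypasses otherwise.*

*Proof.* A bypass has length $2A$, a direct pass has length $2A+1$, and every other pass has length at least $3A$. Thus an additional round, or a pass of the third kind, adds more than $n\ge k$ to $(2L+2)\Lambda$. If neither occurs, each request arc that is met needs its own direct pass. ◇

The matching $\mu^*$ can be served by $n$ direct passes in $2L+2$ rounds. By Claim 2.2, every shortest tour for $\mu^*$ has this form. In particular, it drops each car before it loads the next.

Withdraw $N<s$ requests. Some stage keeps all its $2L+2$ requests. Without the return arc, no place of this stage can reach the car of another request of this stage. So the remaining sequence of actions still needs $2L+2$ rounds, also after further actions are inserted. By Claim 2.2, and by using bypasses for the withdrawn requests, its length is exactly $(2L+2)\Lambda+n-N$.

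Reinserting one withdrawn request costs $1$. Inserting a car and a place from two different withdrawn requests makes the tour meet two more request arcs, and so costs at least $2$. Hence the unique minimal rematching restores the withdrawn requests. Optimal routing again yields a shortest tour for $\mu^*$, and the argument repeats. □

### 3.3 Single depot: the symmetric case

With symmetric distances, a convoy can move back and forth along a lane, so a different construction is needed.

**Theorem 3.** Let $L\ge2$, $0<\gamma\le L$, $\eta>0$, and let $m\ge(13L^2/\gamma^2)^{1+1/\gamma}$ be an integer. There is a symmetric instance with one depot, one driver and $n=Lm$ cars, in which $w^*=n$ and every matching $\mu$ satisfies
$$w(\mu)\ge n+2\eta\,\big(n-\alpha(\mu)\big) \tag{4}$$
and
$$\frac{\ell(\mu)}{\mathrm{OPT}}\ge\frac{\alpha(\mu)}n\cdot\frac{L}{(1+8\gamma)(1+2\eta L)}. \tag{5}$$

We describe the construction and prove two lemmas first.

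Let $G$ be a connected $L$-regular bipartite multigraph with sides $V^+$ and $V^-$ of size $m$. The network $G_\eta$ replaces each edge $e=vv'$, $v\in V^+$, by a path $v,p_e,u_e,v'$ with edge lengths $\eta,1,\eta$. Here $p_e$ is a car and $u_e$ is a place. Each vertex of $G$ thus becomes the centre of a *star* with $L$ leaves.

A path from $p_e$ to $u_f$ uses an edge of length $1$. If $f\ne e$, it also passes through a centre. Hence $\mu^*(p_e)=u_e$ is the unique minimal matching, $w^*=n$, and (4) holds.

A tour in $G_\eta$ induces a walk in $G$. Its *steps* are the traversals of edges of length $1$, and its *visits* are the stays in a star. A step from $V^+$ to $V^-$ is *forward*. The first lemma says that, in a locally sparse graph, almost every request of $\mu^*$ needs its own forward step.

**Lemma 2.** Let $b\ge1$ be an integer. Suppose that every connected set $S$ of at most $b$ vertices of $G$ spans at most $|S|-1+\xi$ edges. If $k$ tours with $X$ steps in total, $F$ of them forward, serve $\mu$, then
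$$\alpha(\mu)\le F+\xi k+(L+\xi)\,X/b .$$

*Proof.* Cut each walk into blocks of $b$ consecutive visits, the last block possibly shorter. There are at most $k+X/b$ blocks and at most $X/b$ steps between blocks. At most $LX/b$ cars are on board during such a step.

Every other car $p_e$ with $\mu(p_e)=u_e$ is loaded and dropped within one block. We then say that this block *serves* $e$. It suffices to show that the number of edges served by a block exceeds the number of its forward steps by at most $\xi$.

Fix a block with vertex set $S$. The edges by which the block first enters its vertices form a spanning tree of $S$. At most $\xi$ other edges are spanned by $S$. We charge each served tree edge $e=vv'$, $v\in V^+$, to a forward step of the block.

- If the block first entered $v'$ through $e$, we charge $e$ to this step.
- Otherwise, the block first entered $v$ through $e$, coming from $v'$. The car $p_e$ is loaded after this step, so the block enters $v'$ again. We charge $e$ to the next step that enters $v'$.

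A step of the first kind enters a new vertex, and determines $e$ as its own edge. A step of the second kind enters an old vertex, and determines $e$ as the edge by which that vertex was last left. So no step is charged twice. □

**Lemma 3.** Let $L,\gamma,m$ be as in Theorem 3, and let $b=\lceil L/\gamma\rceil$. There is a Hamiltonian $L$-regular bipartite multigraph with sides of size $m$ in which every connected set $S$ of at most $b$ vertices spans fewer than $|S|+\gamma b$ edges.

*Proof.* Take a cycle of length $2m$ and add $L-2$ independent uniformly random perfect matchings between its two colour classes. Put $\beta=6L^2/\gamma^2$ and $x=\lceil\gamma b\rceil$. Note that $b\le2L/\gamma<m$ and $\beta<m$.

Adding a neighbour to a connected set adds at least one edge. So it suffices to exclude sets $S$ of exactly $b$ vertices that span at least $b+x$ edges.

Suppose $S$ consists of $c$ maximal paths of the cycle. There are at most $(2m)^c\binom{b-1}{c-1}$ such sets. Each spans $b-c$ cycle edges, so it would have to span at least $y=c+x$ random edges.

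A random edge is specified by its end in $V^+$ and the index of its matching. Any $y$ specified edges all end in $S$ with probability at most $(b/m)^y$. Since $y\ge\gamma b$, the probability that $S$ spans at least $y$ random edges is at most
$$\binom{bL}{y}\Big(\frac bm\Big)^y\le\Big(\frac{3b^2L}{ym}\Big)^y\le\Big(\frac{3bL}{\gamma m}\Big)^y\le\Big(\frac\beta m\Big)^y.$$
The total failure probability is therefore at most
$$\sum_{c=1}^b\binom{b-1}{c-1}(2\beta)^c\Big(\frac\beta m\Big)^x\le\Big((1+2\beta)\Big(\frac\beta m\Big)^{\gamma}\Big)^{b}.$$
This is less than $1$, because $\beta<1+2\beta\le13L^2/\gamma^2$ implies $m>\beta(1+2\beta)^{1/\gamma}$. □

*Proof of Theorem 3.* Take $G$ from Lemma 3, and put the depot of $G_\eta$ at a vertex of $V^+$. The driver can follow the Hamiltonian cycle, loading $L$ cars in each star of $V^+$ and dropping them in the next star. This takes $2m$ steps and a distance of at most $2\eta L$ per star. Hence $\mathrm{OPT}\le2m(1+2\eta L)$.

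Now consider a tour with $X$ steps that serves $\mu$. It is closed and visits all stars, so $F=X/2$ and $X\ge2m\ge b$. Lemma 2 with $k=1$ and $\xi=\gamma b+1$ gives
$$\alpha(\mu)\le\frac X2+\frac{L+2\gamma b+2}{b}\,X\le\frac X2\,(1+8\gamma),$$
where we used $L+2\le2L\le2\gamma b$. Thus $\ell(\mu)\ge2\alpha(\mu)/(1+8\gamma)$, and (5) follows from $n=Lm$. □

*Remark.* For fixed $\gamma$, these instances can be taken of size polynomial in $L$. By (5), improving on the factor $L$ by a fixed percentage requires changing a constant fraction of all requests, once $\gamma$ and $\eta L$ are small enough.

### 3.4 Multiple depots

*Proof of Theorem 1.* All upper bounds follow from Lemma 1, since ReOpt returns the best schedule it finds.

For the lower bound in 1, combine (1) with Theorem 2(ii), and let $s\to\infty$ and $\delta\to0$. For the lower bound in 2, combine (1) with Theorem 3, and let $m\to\infty$ and $\gamma,\eta\to0$. Further depots can be attached so far away that they do not help.

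For 3, we use the theorem of Erdős and Sachs [7] that $L$-regular graphs of arbitrarily large girth exist. Passing to a component of the bipartite double cover, we obtain a connected $L$-regular bipartite graph $G$ of girth greater than $b$. Its sides have size $m>b/2$, and Lemma 2 applies with $\xi=0$.

In $G_\eta$, place a depot with one driver at every centre. The graph $G$ has a perfect matching. Each driver in $V^+$ can load the $L$ cars of the own star, cross the matching edge, fill the places there, and stop at that depot. Hence $\mathrm{OPT}\le m(1+4\eta L)$.

A schedule serving $\mu$ satisfies $\alpha(\mu)\le F+LX/b$. If its tours have backhaul, then $2F=X$. In general $2F\le X+m$, because only the $m$ drivers starting in $V^+$ can make more forward than backward steps, and only by one each. By (1), the length of the schedule is at least
$$\frac{2Lm-2N\Delta}{1+2L/b}\qquad\text{or}\qquad\frac{(2L-1)m-2N\Delta}{1+2L/b},$$
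respectively. Letting $b\to\infty$ and $\eta\to0$ gives the ratios $2L$ and $2L-1$. □

## 4 Almost minimal matchings

In this section there is one depot. We ask whether a cleverly chosen, slightly heavier matching can avoid the loss. Define $\rho_{\rm sym}(L,\varepsilon)$ and $\rho_{\rm asym}(L,\varepsilon)$ as the suprema of
$$\frac{\min\{\ell(\mu):w(\mu)\le(1+\varepsilon)w^*\}}{\mathrm{OPT}}$$
over all symmetric, respectively asymmetric, instances with one depot and capacity $L$. A lower bound on these quantities applies to every algorithm whose output serves such a matching, regardless of its running time.

**Theorem 4.** For all $L\ge2$ and $\varepsilon>0$,
$$\frac{L}{2+4\varepsilon L}\le\rho_{\rm sym}(L,\varepsilon)\le\min\Big\{L,\;8+\frac{12}\varepsilon\Big\},\qquad \rho_{\rm asym}(L,\varepsilon)=L+1 .$$
In particular, $\rho_{\rm sym}(L,\varepsilon)=\Theta(\min\{L,1/\varepsilon\})$ for $\varepsilon\le1$. The same bounds hold if the car distance, rather than the matching weight, must be at most $(1+\varepsilon)w^*$.

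For the upper bound, we use the grouping technique of Chalasani and Motwani [3] and Anily and Bramel [1]. We run it with deliberately small convoys, whose size is chosen to control the car distance.

**Lemma 4.** In the symmetric case with one depot, let $C$ be a closed walk of length $\tau$ through the depot, all cars and all places. In time polynomial in $n$ and $|V|$, one can construct a schedule with car distance at most $(1+\varepsilon)w^*$ and length at most
$$7\tau+\max\{\mathrm{OPT},\,12\tau/\varepsilon\}.$$

*Proof.* Fix one occurrence on $C$ of each car and each place, and put
$$q=\min\Big\{L,\;1+\Big\lfloor\frac{\varepsilon w^*}{6\tau}\Big\rfloor\Big\}.$$
Set aside $n\bmod q$ requests of $\mu^*$. Serve them by two laps of $C$, loading in the first and dropping in the second.

Divide the other cars into groups of $q$ that are consecutive along $C$, and do the same with the other places. For a group $Y$, let $\tau_Y$ be the length of $C$ between its first and last member. Summing over all groups gives $\sum_Y\tau_Y\le2\tau$. From any member of $Y$ there is a *loop* of length at most $2\tau_Y$ that visits all of $Y$ and returns.

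The remaining requests form a $q$-regular bipartite multigraph on the groups. By König's theorem, it splits into $q$ perfect matchings. The lightest of them, $M$, has weight at most $w^*/q$.

The driver makes a third lap of $C$. Whenever it reaches a car $p$ with $(p,u)\in M$, the driver makes the following *excursion*:

1. Load the group of $p$ on its loop, taking $p$ last.
2. Drive to $u$ and drop one car.
3. Drop the other $q-1$ cars on the loop of the group of $u$.
4. Return empty to $p$.

The three laps have length $3\tau$ and the loops at most $4\tau$. So the total length is at most $7\tau+2w^*/q$. If $q=L$, then $2w^*/q\le\mathrm{OPT}$ by Lemma 1(b). Otherwise $q>\varepsilon w^*/(6\tau)$, so $2w^*/q\le12\tau/\varepsilon$.

At most $q-1$ cars are on board in the first two laps and on the loops. Exactly $q$ cars travel along each edge of $M$. The car distance is therefore at most $6(q-1)\tau+w^*\le(1+\varepsilon)w^*$. □

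*Proof of Theorem 4.* The car distance is at least the matching weight. So it suffices to prove the upper bounds for the car distance and the lower bounds for the matching weight.

Lemma 1 gives the upper bounds $L$ and $L+1$. With one depot, the tours of an optimal schedule concatenate to a closed walk of length $\mathrm{OPT}$. Lemma 4, applied to this walk, gives $8+12/\varepsilon$.

For the symmetric lower bound, take $\eta=\varepsilon$ in Theorem 3. By (4), every matching with $w(\mu)\le(1+\varepsilon)w^*$ has $\alpha(\mu)\ge n/2$. Now apply (5) and let $\gamma\to0$.

The asymmetric lower bound follows from Theorem 2(i) and (iii) as $\delta\to0$. □

*Remark.* Christofides' algorithm [6] provides $C$ with $\tau\le\frac32\mathrm{OPT}$. So in the symmetric case with one depot, a schedule with car distance at most $(1+\varepsilon)w^*$ and length at most $(12+18/\varepsilon)\,\mathrm{OPT}$ can be computed in time polynomial in $n$ and $|V|$. No Dial-a-Ride Problem has to be solved.

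## 5 Dependence on the number of cars

We again assume one depot, and ask how many cars are needed for a large loss.

**Theorem 5.** Consider the supremum of $\ell(\mu^*)/\mathrm{OPT}$ over all $L\ge2$, all instances with one depot and at most $n$ cars, and all minimal matchings $\mu^*$. In the asymmetric case, it is $\Theta(\sqrt n)$. In the symmetric case, it is $O(n^{1/3})$ and $\Omega\big((n/\log n)^{1/3}\big)$.

The symmetric upper bound rests on an $O(\sqrt{n/L})$ estimate. A factor of this form was obtained for Dial-a-Ride by Zhao and Xiao [12]. We give an argument because our comparison is with the relocation optimum.

*Proof.* Let $C$ be the concatenation of the tours of an optimal schedule.

*Asymmetric case.* Two laps of $C$ serve any $L$ requests. With Lemma 1(a), the ratio is at most $\min\{L+1,\,2\lceil n/L\rceil\}=O(\sqrt n)$. Conversely, Theorem 2(ii) with $s=L$ gives a ratio of at least $(1-\delta)(L+1)/2$ with $2L(L+1)$ cars.

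*Symmetric case, upper bound.* Put $r=\lceil\sqrt{n/L}\,\rceil$. Divide the cars into $r$ classes, each lying on a part of $C$ of length $\mathrm{OPT}/r$. Sort each class by the positions of its $\mu^*$-destinations along $C$. Cut it into batches of $L$ cars, the last batch possibly smaller. There are at most $n/L+r\le r^2+r$ batches.

During one lap of $C$, serve each batch by an excursion as in Lemma 4, along its shortest request $(p,u)$, dropping each car at its own destination. The costs are as follows.

- The loops over the cars cost at most $(r^2+r)\cdot2\,\mathrm{OPT}/r$.
- The loops over the places cost at most $2\,\mathrm{OPT}$ per class.
- The trips from $p$ to $u$ and back cost at most $2w^*/L\le\mathrm{OPT}$ for all full batches together.
- For each of the at most $r$ other batches, this trip costs at most $\mathrm{OPT}$.

Including the lap itself, $\ell(\mu^*)\le(5r+4)\,\mathrm{OPT}$. With Lemma 1(b), the ratio is at most $\min\{L,5r+4\}=O(n^{1/3})$.

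*Symmetric case, lower bound.* In Theorem 3, take $\gamma=\log_2L$ and $\eta=1/L$. Then $(13L^2/\gamma^2)^{1/\gamma}\le52$, so $m=\lceil676L^2/\gamma^2\rceil$ is admissible. The instance has $n=\Theta(L^3/\log^2L)$ cars. By (5), its ratio is at least
$$\frac{L}{27\log_2L}=\Omega\big((n/\log n)^{1/3}\big).$$

In both families, the numbers of cars for consecutive values of $L$ differ by at most a constant factor. So the lower bounds hold for all large $n$. □

## 6 Conclusion

We determined the worst-case factors of ReOpt for $L\ge2$, optimal routing, fixed $N$ and $\Delta$, and a nonbinding time horizon. The table compares them with the factors in [2].

| Situation | Factor in [2] | Exact factor |
|---|---|---|
| with backhaul, symmetric | $L+1$ | $L$ |
| with backhaul, asymmetric | $L+1$ | $L+1$ |
| multiple depots, without backhaul, symmetric | $2(L+1)$ | $2L$ |
| multiple depots, without backhaul, asymmetric | $\infty$ | not reconsidered |

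A sharper analysis thus saves only an additive constant. A substantial improvement requires giving up the minimal matching. With one depot and symmetric distances, a slack of $1+\varepsilon$, $\varepsilon\le1$, reduces the loss to $\Theta(\min\{L,1/\varepsilon\})$. With asymmetric distances, no constant slack reduces it at all.

Several questions remain open. The constant in the symmetric trade-off is not determined, and Theorem 5 leaves a gap of $O(\log^{1/3}n)$. We also do not know whether an unbounded number of reoptimization steps of bounded size can beat the factor $L$ in the symmetric case. Theorem 2(iii) rules out the corresponding improvement for asymmetric distances.
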